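# Universality of Fixed-Size Transformers and the Exact Trade-off between Parameters and Window Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation rates of Transformers are usually stated in terms of the number $N$ of parameters. For shift-equivariant maps on infinite sequences with smoothness $a^\dagger$, Takakura and Suzuki (2023) obtained the rate $N^{-a^\dagger}$ up to logarithms. We determine how far this rate can be improved by widening the attention window, which adds no parameter. In their architecture, a network with a *constant* number of parameters approximates every shift-equivariant map in $L^q$, under every stationary input law. It uses only ReLU units, one softmax head per layer and a sinusoidal encoding with one frequency. For mixed smoothness, uniform inputs and bounded depth, the optimal error with window $U$ and weight bound $B$ has the exact order $(N\log\min\{U,B\})^{-a^\dagger}$, provided that $U$ and $B$ are at least quasi-polynomial in $N$ and $B\le 2^U$. The construction extends to input-dependent smoothness, and least squares over constantly many parameters attains the non-parametric rate.

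## 1. Introduction

A Transformer (Vaswani et al., 2017) applies the same weights at every position, so a finite network acts on sequences of any length. Takakura & Suzuki (2023), cited below as TS, used this to study regression between infinite sequences. For targets with mixed or anisotropic smoothness, they reach accuracy $\varepsilon$ with roughly $\varepsilon^{-1/a^\dagger}$ parameters. They also observed that their covering number bound does not involve the width of the attention window.

It is natural to expect this parameter count to be necessary. The associated statistical exponent is minimax optimal for mixed smoothness (Nishimura & Suzuki, 2024). Moreover, on a fixed number of tokens, a ReLU–softmax network of fixed size has finite VC dimension (Karpinski & Macintyre, 1997), so it cannot be universal. Neither fact settles the question in the model of TS. There, infinitely many positions are available, and the window is a free hyperparameter. A position whose token is irrelevant to the target may still serve as a processor.

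We show that this resource can replace all but constantly many parameters, and we find the rate of exchange. Our contributions are as follows.

- **Universality at fixed size.** Depth, width, embedding dimension and number of parameters can all be bounded in terms of the token dimension alone (Theorem 4.1). Hence no positive lower bound on the error in terms of $N$ alone holds once $N$ exceeds a constant.
- **The exact trade-off.** Each parameter is worth $\Theta(\log U)$ bits. For mixed smoothness and uniform inputs, our upper and lower bounds agree up to constants (Theorems 4.3 and 4.6, Corollary 4.7).
- **Input-dependent smoothness and estimation.** Constant depth and embedding dimension also suffice for the piecewise smooth class of TS (Theorem 4.5). In their risk bound for selection among $2V+1$ tokens, the factor $(\log V)^3$ becomes an additive term linear in $\log V$ (Theorem 5.1).

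### 1.1 Other Related Works

Universality of Transformers goes back to Yun et al. (2020). Recent rates for a fixed number of tokens are due to Lai & Sun (2026), He et al. (2026) and de Feo (2026). The last of these proves optimality when the parameters depend continuously on the target. Nishikawa & Suzuki (2025) treat the piecewise class with state space models. In all these works the network grows with the accuracy.

Fixed-size universality is known for specially chosen activations (Maiorov & Pinkus, 1999; Yarotsky, 2021), and for one ReLU block composed unboundedly often (Zhang et al., 2023). Li et al. (2026) study the trade-off between size and weight magnitude and give a fixed-size Transformer on a fixed number of tokens, which ReLU and softmax alone cannot provide. We keep the standard activations and constant depth. Reading function values from the digits of a weight with floors and exponentials is an idea of Shen et al. (2021).

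The capacity of attention is known to grow with the context length (Edelman et al., 2022; Furuya et al., 2026). The closest result is that of Yang et al. (2026). They show that the VC dimension of hard-attention Transformers is essentially depth $\times$ parameters $\times$ the logarithm of (length $\times$ parameters). We borrow their use of an attention address to store bits. Their lower bound chooses inputs that list all bit patterns. In approximation the inputs cannot be chosen, the target reads an unbounded number of real tokens, and every position must produce its own output. For softmax with unrestricted weights, Dooley et al. (2026) bound the VC dimension by a polynomial in the length.

Our programs are in the spirit of Weiss et al. (2021). Letting positions enumerate the assignments of a formula follows Merrill & Sabharwal (2025), and packing many short numbers into one word is classical (Fredman & Willard, 1993). Our lower bound uses the counting method of Bartlett et al. (1998), which Yang et al. (2026) adapted to hard attention. See Siegel (2023) for the passage from such counts to $L^p$ lower bounds.

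### 1.2 Notations

We write $[l:r]=\{l,\dots,r\}$, $\eta(x)=x_+=\max\{x,0\}$, and $1[\cdot]$ for an indicator. The map $\operatorname{clip}_R$ is the projection onto $[-R,R]$, and $\log$ has base 2. Inputs are sequences $X=(x_i)_{i\in\mathbb Z}$ with $x_i\in[0,1]^d$. Their uniform law is $\lambda$, and $\|\cdot\|_{q,P_X}$ is the $L^q(P_X)$ norm.

The constant $C_0$ depends only on $d$. Other constants, including those in $\lesssim$, may depend on the fixed parameters of the function class and on the noise level. They never depend on the target, on $P_X$ or on $V$.

## 2. Problem Settings

### 2.1 Non-parametric Regression Problems

Let $P_X$ be a shift-invariant law. The target $F^\circ$ is shift-equivariant, which means that $F^\circ_i(X)=F^\circ_0((x_{i+j})_j)$. We observe $n$ independent inputs and the outputs $Y_i=F^\circ_i(X)+\xi_i$ for $i\in[l:r]$, with independent $N(0,\sigma^2)$ noise. The risk is
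$$R_{l,r}(\hat F,F^\circ)=\frac1{r-l+1}\sum_{i=l}^r\mathbb E\|\hat F_i-F_i^\circ\|_{2,P_X}^2 .$$
An ERM estimator minimizes the empirical squared loss over a given class.

### 2.2 Transformer Architecture

We use the architecture of TS. A network is $f_M\circ g_M\circ\dots\circ f_1\circ g_1$, applied to the embedded tokens $\mathsf Ex_i+p_i\in\mathbb R^D$, where $D\ge d$. Each $f_m$ is a position-wise ReLU network (FNN) with $L$ affine layers, width at most $W$ and at most $S$ nonzero weights. The last one has scalar output. The attention layers are
$$g_m(Z)_i=z_i+\sum_{h=1}^H\frac{\sum_{|j-i|\le U_m}e^{\langle \mathsf K_hz_j,\mathsf Q_hz_i\rangle}\,\mathsf V_hz_j}{\sum_{|j-i|\le U_m}e^{\langle \mathsf K_hz_j,\mathsf Q_hz_i\rangle}} .$$
All weights, and all entries of the encoding $(p_i)$, are bounded in absolute value by $B\ge2$.

A *class* $\mathcal T$ fixes these hyperparameters and the encoding, and lets the weights vary. We put
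$$U=\max_mU_m\ge1,\qquad N=M(S+HD^2).$$
A network has at most $4N$ nonzero weights. Theorem 5.3 of TS bounds the covering number in the supremum norm:
$$\log\mathcal N(\mathcal T,\delta)\lesssim M^2LN\log(DHLWB/\delta).\tag{1}$$

**Definition 2.1.** A class has *type* $(S,w)$ if
$$M,D\le C_0,\qquad H=1,\qquad L=2,\qquad W=S,\qquad \log U,\ \log B\le C_0w,$$
and $p_i=(0,\dots,0,\cos i\phi,\sin i\phi)^\top$ with $\phi=2\pi/(2U+1)$.

This is the frequency used in Appendix F of TS. A class of type $(S,w)$ has $N\asymp S$, whatever the integer $w$ is. The classes in our upper bounds depend only on $d,S,w$, and also on $V$ in the piecewise case.

## 3. Function Spaces

### 3.1 Anisotropic and Mixed Smoothness

These spaces come from Okumoto & Suzuki (2022) and TS. Let $s=(s_{ij})$ be a finitely supported array of nonnegative integers. Let $\delta_s(f)$ be the part of the Fourier series of $f\in L^2(\lambda)$ with frequencies $\lfloor2^{s_{ij}-1}\rfloor\le|r_{ij}|<2^{s_{ij}}$. This block has $2^{|s|}$ frequencies, where $|s|=\sum s_{ij}$. For $2\le p\le\infty$ and $\theta\ge1$, put
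$$\|f\|_{\mathcal F^\gamma_{p,\theta}}=\Big(\sum_s2^{\theta\gamma(s)}\|\delta_s(f)\|_{p,P_X}^\theta\Big)^{1/\theta}.$$

Let $a=(a_{ij})$ be positive, with increasing rearrangement $\bar a_1\le\bar a_2\le\cdots$.

- *Mixed smoothness* is $\gamma(s)=\langle a,s\rangle$, with $a^\dagger=\bar a_1$.
- *Anisotropic smoothness* is $\gamma(s)=\max a_{ij}s_{ij}$, with $a^\dagger=(\sum_i1/\bar a_i)^{-1}$.

Throughout, $\bar a_i\ge i^\alpha$ for some $\alpha>0$. We require $\bar a_1<\bar a_2$ in the mixed case and $a^\dagger>0$ in the anisotropic case.

Since $P_X$ may be singular, we make two conventions explicit. A smooth function equals $\sum_s\delta_s(f)$ almost everywhere for the law of its argument. A bound $|f|\le R$ holds on the whole cube.

### 3.2 Piecewise Smoothness

An *importance function* is a shift-equivariant map $\mu$. It ranks the positions in $[-V:V]$ as $\pi(1),\dots,\pi(2V+1)$, in decreasing order of $\mu_j(X)$. It is *well separated* if, on the support of $P_X$,
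$$\mu_{\pi(j)}(X)-\mu_{\pi(j+1)}(X)\ge c_\mu j^{-\beta}\qquad(1\le j\le 2V),$$
where $c_\mu,\beta>0$. Put $\Pi(X)=(x_{\pi(1)},\dots,x_{\pi(2V+1)})$. A piecewise smooth function has the form $f\circ\Pi$. Its norm is defined as above, with $\delta_s(f)\circ\Pi$ in place of $\delta_s(f)$.

## 4. Approximation Error Analysis

### 4.1 Universality at Fixed Size

The first result needs neither smoothness nor locality.

**Theorem 4.1.** *Let $P_X$ be shift-invariant, let $1\le q<\infty$, and let $F^\circ$ be shift-equivariant with $F^\circ_0\in L^q(P_X)$. For every $\varepsilon>0$ and all large $w$, a class of type $(C_0,w)$ contains a network $\hat F$ with*
$$\sup_{i\in\mathbb Z}\|\hat F_i-F^\circ_i\|_{q,P_X}\le\varepsilon .$$

The proof is in Appendix C. It has three steps.

1. Two moving sums turn the sinusoidal encoding into the integer $i\bmod(2U+1)$. Attention can then do arithmetic on words of $\Theta(\log U)$ bits.
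2. The positions cooperate to decode a trigonometric polynomial from a few weights. They tabulate its values, one grid point per position.
3. Each position packs the tokens it needs into one word and uses that word as an address in the table.

The third step is where TS need one head per relevant coordinate. There are no idle positions to help, because all positions need different tokens at the same time. We use shift-equivariance instead. In a block of $k$ positions, each member fetches one of the $k$ offsets on behalf of the whole block (Lemma A.9).

### 4.2 Mixed and Anisotropic Smoothness

**Assumption 4.2.** $F^\circ$ is shift-equivariant, $\|F_0^\circ\|_{\mathcal F^\gamma_{p,\theta}}\le1$, $|F^\circ_0|\le R$, and $a_{ij}\gtrsim\log(|j|+1)$.

With the conditions of Section 3, this is Assumption 4.1 of TS. Define
$$\ell_T=\begin{cases}2^{T/a^\dagger}&\text{(i) mixed smoothness, }P_X=\lambda,\\ T\,2^{T/a^\dagger}&\text{(ii) mixed smoothness, any }P_X,\\ 2^{T/a_-}&\text{(iii) anisotropic smoothness, any }P_X,\end{cases}$$
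where $a_-\in(0,a^\dagger)$ is arbitrary and fixed.

**Theorem 4.3.** *Let $T\ge1$, and suppose that*
$$S\ge C_0,\qquad w\ge CT^{1+2/\alpha},\qquad Sw\ge C\ell_T .$$
*There is a class of type $(S,w)$ that contains, for each $F^\circ$ satisfying Assumption 4.2, a network $\hat F$ with $\sup_i\|\hat F_i-F_i^\circ\|_{2,P_X}\lesssim2^{-T}$.*

See Appendix C for the proof. At one end of this range, the window is quasi-polynomial in $2^T$ and the network has $o(2^{T/a^\dagger})$ parameters for mixed smoothness. At the other end, $w\asymp\ell_T$ and the number of parameters is constant.

### 4.3 Piecewise Smoothness

**Assumption 4.4.** $F^\circ$ is shift-equivariant, $F_0^\circ=f\circ\Pi$ has norm at most one, $|f|\le R$, and $a_{ij}\gtrsim j^\alpha$. The importance function is well separated. It satisfies Assumption 4.2 with $p=\infty$, $R=1$ and its own smoothness parameter.

**Theorem 4.5.** *In cases (ii) and (iii), Theorem 4.3 also holds under Assumption 4.4, provided that in addition $w\ge CT^{\beta/\alpha}(T+\log V)$.*

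The proof is in Appendix D. The table compares the orders of the hyperparameters for error $2^{-T}$.

| | TS, Theorem 4.2 | TS, Theorem 4.5 | Theorems 4.3 and 4.5 here |
|---|---|---|---|
| $M$ | $1$ | $T^{1/\alpha}$ | $O(1)$ |
| $H$ | $T^{1/\alpha}$ | $(\log T)^{1/\alpha}$ | $1$ |
| $D$ | $T^{1/\alpha}$ | $T^{2(\beta+1)/\alpha}\log V$ | $O(1)$ |
| $L$ | $\operatorname{poly}(T)$ | $\operatorname{poly}(T)$ | $2$ |
| $S$ | $\operatorname{poly}(T)2^{T/a^\dagger}$ | $\operatorname{poly}(T)2^{T/a^\dagger}$ | $1+\ell_T/w$ |
| $\log U$ | $T$ | $\log(TV)$ | $w$ |

### 4.4 Lower Bound

Let $P_X=\lambda$, and define
$$\mathcal E(\mathcal T)=\sup_{F^\circ}\ \inf_{F\in\mathcal T}\ \sup_i\|F_i-F_i^\circ\|_{2,\lambda},$$
where $F^\circ$ ranges over the targets of Assumption 4.2. The bound (1) suggests that a small network needs large weights, but it says nothing about the window. The next theorem shows that weights substitute for the window only at the rate $\log\log B$.

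**Theorem 4.6.** *Let $a_+=a^\dagger$ for mixed smoothness, and fix any $a_+>a^\dagger$ for anisotropic smoothness. Every class $\mathcal T$, with any positional encoding, satisfies*
$$\mathcal E(\mathcal T)\gtrsim\Big(M^2L^2N\log\big(2NL\min\{B,\,U\log B\}\big)\Big)^{-a_+}.$$
*This remains true if only the error at position $0$ is counted.*

Let $\mathcal E^*(N,U,B)$ be the infimum of $\mathcal E(\mathcal T)$ over classes with $M,L\le C_0$ whose size, windows and weights are bounded by $N$, $U$ and $B$.

**Corollary 4.7.** *Consider mixed smoothness. If $N\ge C$, $B\le2^U$ and $\log\min\{U,B\}\ge C(\log N)^{1+2/\alpha}$, then*
$$\mathcal E^*(N,U,B)\asymp\big(N\log\min\{U,B\}\big)^{-a^\dagger}.$$

Both are proved in Appendix E. For fixed $N\ge C$ and $B=U$, the optimal error is of order $(\log U)^{-a^\dagger}$. The hard functions depend on one entry of one token. Thus the window governs the error even when the other tokens carry no information.

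Theorem 4.6 also identifies when the parameter count of TS is optimal. For mixed smoothness, if $M$, $L$, $\log U$ and $\log\log B$ are polynomial in $T$, then error $2^{-T}$ requires $N\ge2^{T/a^\dagger}/\operatorname{poly}(T)$.

## 5. Estimation Error Analysis

In cases (i), (ii) and (iii) respectively, let
$$\varepsilon_n=n^{-\frac{2a^\dagger}{2a^\dagger+1}},\qquad \varepsilon_n=\Big(\frac{\log n}n\Big)^{\frac{2a^\dagger}{2a^\dagger+1}},\qquad \varepsilon_n=n^{-\frac{2a_-}{2a_-+1}} .$$

**Theorem 5.1.** *For large $n$, define $T$ by $2^{-2T}=\varepsilon_n$. Take the class of Theorem 4.3 or 4.5 with any admissible $w$ and with $S=\max\{C_0,\lceil C\ell_T/w\rceil\}$, and clip its outputs at $R$. Under the corresponding assumption, ERM satisfies, for all $l\le r$,*
$$R_{l,r}(\hat F,F^\circ)\lesssim\varepsilon_n+w/n .$$

The proof is in Appendix F. Under Assumption 4.2, the choice $w\asymp\ell_T$ gives the rate $\varepsilon_n$ with constantly many parameters. For mixed smoothness, the power of $\log n$ is below one, whereas it is $2/\alpha+2+\max\{4/\alpha,4\}$ in TS.

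Under Assumption 4.4, the smallest admissible $w$ gives
$$R_{l,r}\lesssim\varepsilon_n+\frac{(\log n)^{\beta/\alpha}\log V}{n}.$$
So the rate is unchanged as long as $\log V\le n^{1/(2a^\dagger+1)}(\log n)^{-\beta/\alpha}$.

## 6. Conclusion

In the model of TS, the window is a computational resource. It makes a fixed-size network universal, and at bounded depth the error is governed by $N\log U$ rather than by $N$. The construction uses very wide windows and high precision, and we make no claim about gradient training.

Our lower bound concerns fixed smoothness only, and for anisotropic smoothness we determine only the exponent. We leave open the sharp dependence on depth, and whether the term $\log\log B$ can be removed.

## A. Auxiliary Lemmas

Let $K$ be the smallest power of $9$ exceeding $2^w$. Put
$$P=K^m,\qquad U=(P-1)/2,\qquad\phi=2\pi/P .$$
Here $m\ge2$ is an absolute constant, at least the number of variables in each of the finitely many formulas below. Then $U$ is even and $U\ge2K$. Each window $[i-U:i+U]$ contains every residue modulo $P$ exactly once.

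**Definition A.1 (Program).** Fix a set $\mathcal X$ of inputs. A *register* assigns a real sequence $(u_i)_{i\in\mathbb Z}$ to each $X\in\mathcal X$. A *program* starts with the $d$ rows of $X$ and the registers $\cos i\phi$ and $\sin i\phi$. Each step appends a register $v$, obtained from earlier ones in one of four ways.

- (R1) $v_i$ is a ReLU network with one hidden layer, applied to the registers at position $i$.
- (R2) $v_i=e^{u_i}$, or $v_i=u_iu_i'$.
- (R3) $v_i=\sum_{|j-i|\le U'}u_j$, where $U'\le U$.
- (R4) $v_i$ is the mean of $u_j$ over the $j\in[i-U:i+U]$ that maximize the score $q_ik_j+q'_ik'_j$.

The *size* is one plus the total number of hidden units in (R1). The program has *order* $c$ if it has at most $c$ registers, its size, weights and register values are at most $P^c$ in absolute value, and every non-maximal score in (R4) is at least $P^{-c}$ below the maximum.

**Lemma A.2.** *For each $c$ there is $c'$ with the following property. For a program of order $c$ and size $S_0$, some Transformer with the sinusoidal encoding and*
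$$H=1,\quad L=2,\quad M,D\le c',\quad W,S\le c'S_0,\quad B=P^{c'}$$
*is within $1/P$ of the last register, at every position and for every $X\in\mathcal X$. Its windows depend only on $U$, the kinds of the steps and the radii $U'$.*

*Proof.* Give each register its own coordinate, and add boundedly many scratch coordinates. Unwritten coordinates are zero. Either kind of layer can write a new coordinate and keep the others exactly, by the skip connection or by $x=\eta(x)-\eta(-x)$. Either kind can also be the identity. We first write, exactly, the constant $1$ and
$$\iota_j=1[P\mid j]=\eta(\cos j\phi-\cos\phi)/(1-\cos\phi).$$

We claim that for each $e$ there is $e'$, depending only on $e$ and $c$, with this property: if the inputs of a step are known within $P^{-e'}$, then boundedly many layers with weights at most $P^{e'}$ compute its output within $P^{-e}$. The lemma follows by choosing the accuracies backwards from the last step.

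Step (R1) is an FNN with Lipschitz constant $P^{O(c)}$. Step (R3) is attention with zero scores, window $U'$ and values $(2U'+1)u_j$.

For (R4), multiply the scores by a power $\chi$ of $P$. With exact inputs, the softmax is within $2Pe^{-\chi P^{-c}}$ in $\ell^1$ of the uniform law on the maximizers. Choose $\chi$ to make the resulting error small enough. Softmax is 2-Lipschitz from $\ell^\infty$ to $\ell^1$, so the layer is $\chi P^{O(c)}$-Lipschitz on the relevant range. Now choose $e'$.

For the exponential, use the score $(u_i+\ln\frac{P-1}{A})\iota_j$ and the value $A\iota_j$. Exactly one position in the window has $\iota_j=1$, so the output is $e^{u_i}/(1+e^{u_i}/A)$. This differs from $e^{u_i}$ by at most $P^{2c}/A$, and its derivative is at most $e^{u_i}$. Take $A$ to be a large power of $P$.

A product reduces to four exponentials. Indeed, for $\delta\le P^{-c}$,
$$uu'=\frac{\cosh(\delta(u+u'))-\cosh(\delta(u-u'))}{2\delta^2}+O(\delta^2P^{4c}),$$
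and we take $1/\delta$ to be a large power of $P$. ∎

Below, a register is *computable* if it can be appended by a bounded number of steps that keep the order bounded. The added size is $O(1)$ unless stated otherwise.

**Lemma A.3.** *The following are computable.*

- *(a) Index: $t_i=i\bmod P$.*
- *(b) Lookup: $u_j$, where $j\in[i-U:i+U]$ is congruent modulo $P$ to a given integer register $n_i\in[-P,2P)$. This includes $u_{i+\delta_i}$ for an integer register with $|\delta_i|\le U$.*
- *(c) Floor: $\lfloor u_i/y_i\rfloor$, where $y_i\in[1:P]$, and $u_i\in[0,P)$ is at distance at least $P^{-2}$ from $\mathbb Z$. Integer registers $u_i$ are covered by using $u_i+\frac12$.*
- *(d) Block sum: $\sum_{j:\lfloor j/k\rfloor=\lfloor i/k\rfloor}u_j$, where $k\mid P$ and $k\le U$.*

*Proof.* (a) Let $\tilde t_i\in[-U:U]$ be congruent to $i$. Applying (R3) twice to $\iota$, with radius $U/2$, gives $U+1-|\tilde t_i|$. Since $\sin(\pi/P)\ge2/P$, the sign of $\tilde t_i$ is $\operatorname{clip}_1(P\sin i\phi)$. A product gives $\tilde t_i$. On the integers of $[-P,2P)$, reduction modulo $P$ is one step (R1), because $1[n\ge b]=\eta(n-b+1)-\eta(n-b)$ for integers.

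(b) Reduce $n_i$ modulo $P$ and use the score $2n_it_j-t_j^2=n_i^2-(n_i-t_j)^2$. The gap is at least one.

(c) Use the value $t_j$ and the score $(2u_i-y_i)y_it_j-y_i^2t_j^2$. Up to a term independent of $j$, this is $-(u_i-y_i/2-y_it_j)^2$. Its maximizer is $t_j=\lfloor u_i/y_i\rfloor$, with gap at least $2P^{-2}$.

(d) Use the score in (b), with $\lfloor t_i/k\rfloor$ and $\lfloor t_j/k\rfloor$ in place of $n_i$ and $t_j$. The maximizers are exactly the block of $i$. Multiply the mean by $k$. ∎

**Definition A.4 (Formula).** A *formula* is built from constants and variables $y_1,\dots,y_m$ in $[0:K-1]$ by these operations:

- $x+y$, $xy$, $(x-y)_+$ and $\lfloor x/\max\{y,1\}\rfloor$;
- $A^x$, for a constant integer base $2\le A<K$;
- summation of a variable over $[0:K-1]$;
- application of a *table* with $S_0\le K$ entries, that is, a map $\Theta:[0:K-1]\to[0:K-1]$ that vanishes at all $x\ge S_0$.

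After each operation the value is capped at $K-1$.

The indicator $1[x\le y]=(1-(x-y)_+)_+$ is a formula. Hence so are the other comparisons. Also $x\bmod y$ is a formula, and so is
$$\operatorname{dig}_A(x,h)=\lfloor x/A^h\rfloor\bmod A,$$
which is the $h$-th digit of $x$ whenever $A^h<K$.

**Lemma A.5.** *Let $\Phi$ be a formula with boundedly many operations and with tables of $S_0$ entries. Then $\Phi$, evaluated at the base-$K$ digits of $t_i$, is computable with added size $O(1+S_0)$. The same holds for $\Phi(u_i^1,\dots,u_i^m)$, for any registers with values in $[0:K-1]$.*

*Proof.* The digits come from Lemma A.3(c). We use induction on the formula. Arithmetic and capping use (R1), (R2) and the floor. A capped power equals $\exp(\min\{x\ln A,\ln(K-1)\})$. A table is the single step
$$\sum_{n<S_0}\Theta(n)\big(\eta(x-n+1)-2\eta(x-n)+\eta(x-n-1)\big).$$

All these registers depend only on $t_i$, so a lookup can exchange two digits of the argument. To sum over $y_j$, exchange it with the lowest digit $y_1$, take a block sum of length $K$, and exchange back.

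For the last claim, look up the address $\sum_ju_i^jK^{j-1}$. ∎

The next lemma decodes a code of variable length. It is needed to avoid a logarithmic loss in Corollary 4.7. The number $0$ counts as having one binary digit.

**Lemma A.6.** *Let $\zeta_0,\zeta_1,\ldots\in[0:K-1]$ be a finite list with $\ell<K$ binary digits in total. The map $n\mapsto\zeta_n$, extended by zero, is a formula with boundedly many operations and two tables of $\lceil\ell/w\rceil$ entries.*

*Proof.* Concatenate the binary expansions, lowest digit first, into a string $\operatorname{bit}(u)$. Let $\operatorname{end}(u)$ indicate the last digit of each number. Extend both strings by zeros, cut them into words of $w$ bits, and store the words in two tables. Each string then has the form $\operatorname{dig}_2(\Theta(\lfloor u/w\rfloor),u\bmod w)$.

The index of the number that owns digit $u$, and the place of that digit, are
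$$\operatorname{own}(u)=\sum_v1[v<u]\operatorname{end}(v),\qquad \operatorname{pl}(u)=\sum_v1[v<u]\,1[\operatorname{own}(v)=\operatorname{own}(u)].$$
Hence $\zeta_n=\sum_u1[\operatorname{own}(u)=n]\operatorname{bit}(u)2^{\operatorname{pl}(u)}$. The cap affects a power only when $\operatorname{bit}(u)=0$. ∎

**Definition A.7 (Coded polynomial).** Let $Q\ge3$ and $k$ be powers of $3$. A *coded polynomial* in $k$ tokens is
$$g(x)=\Delta\sum_{n<G}\sum_{e=0}^2b_{n,e}\cos2\pi\big(\langle r_n,x\rangle+e/3\big),\qquad x\in\mathbb R^{dk}.$$
Here $0<\Delta\le1$, the $b_{n,e}$ are nonnegative integers, and the $r_n\in\mathbb Z^{dk}$ are distinct with $\|r_n\|_\infty<Q/2$. We order the terms so that the codes $\nu_n=\sum_{h=0}^{dk-1}(r_{n,h}\bmod Q)Q^h$ increase, and put $\nu_{-1}=0$. The *length* $\ell(g)$ is the total number of binary digits in the list
$$\zeta_{4n+e}=b_{n,e}\quad(e=0,1,2),\qquad\zeta_{4n+3}=\nu_n-\nu_{n-1}.$$

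Any real trigonometric polynomial $\sum_r\hat f_re^{2\pi\mathrm i\langle r,x\rangle}$ can be rounded to this form. With $\omega=e^{2\pi\mathrm i/3}$, every complex $z$ satisfies
$$z=\sum_{e=0}^2z^{(e)}\omega^e,\qquad z^{(e)}=\tfrac23\big(|z|+\operatorname{Re}(z\bar\omega^e)\big)\in[0,\tfrac43|z|].\tag{2}$$
The choice $b_{n,e}=\lfloor\hat f_{r_n}^{(e)}/\Delta\rfloor$ changes each complex coefficient by at most $3\Delta$, and $g$ is the real part of the result.

In the next two lemmas, $J\ge1$ is an integer, $E=Q^d$, and
$$2^w\ge\max\big\{Q^{4dk^2},\ (2J+1)^k,\ \ell(g),\ \max b_{n,e}\big\}.\tag{3}$$
In particular, $Q$ and $k$ divide $P$.

**Lemma A.8.** *For a register $y_i\in[0:K-1]$, the register $g\big((\operatorname{dig}_Q(y_i,h)/Q)_{h<dk}\big)$ is computable with added size $O(\lceil\ell(g)/w\rceil)$.*

*Proof.* Write $u=3n+e$ with $0\le e\le2$. By Lemma A.6, the following are formulas in $u$ and $y$:
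$$b(u)=\zeta_{4n+e},\qquad\nu(u)=\sum_v1[v\le n]\,\zeta_{4v+3},$$
$$\operatorname{ph}(u,y)=\Big(eQ/3+\sum_h1[h<dk]\operatorname{dig}_Q(\nu(u),h)\operatorname{dig}_Q(y,h)\Big)\bmod Q .$$
For $u<3G$, condition (3) ensures that caps affect only terms multiplied by zero. For $u\ge3G$ we have $b(u)=0$, since $K-1\ge\ell(g)\ge4G$.

Evaluate these formulas with $(u,y)$ equal to the two lowest base-$K$ digits of $t_i$. A lookup of $\cos j\phi$ at the address $\operatorname{ph}\cdot P/Q$ gives $\cos(2\pi\operatorname{ph}/Q)$. Multiply by $\Delta b(u)$ and take a block sum of length $K$, which sums over $u$. The position with residue $Ky$ now holds the required value of $g$ for $y$. Look up the address $Ky_i$. ∎

**Lemma A.9.** *Let $z_i\in[0:E-1]$ be a register, and let $j_0,\dots,j_{k-1}\in[-J:J]$. Then $y_i=\sum_{h<k}z_{i+j_h}E^h$ is computable.*

*Proof.* Put $A=E^k$ and write $i=i_0+\rho$ with $\rho=i\bmod k$. The arithmetic below involves only numbers less than $K$, since $A^{2k}<K$. So Lemma A.5 applies.

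A block sum gives $u_i=\sum_{n<k}z_{i_0+n}A^n$. After looking up $u_{i+k}$, we obtain
$$v_i=\big\lfloor(u_i+A^ku_{i+k})/A^\rho\big\rfloor\bmod A^k=\sum_{n<k}z_{i+n}A^n .$$

Store the numbers $j_h+J$ as the base-$(2J+1)$ digits of one constant. Position $i_0+h$ reads $j_h$ from that constant, looks up $v_{i_0+j_h}$, and multiplies it by $E^h$. The lookup has distance at most $J+k\le U$. A second block sum gives
$$\sum_{h<k}E^h\sum_{n<k}z_{i_0+j_h+n}A^n=\sum_{n<k}y_{i_0+n}A^n .$$
Every $y_j$ is less than $A$. Hence the base-$A$ digit of this number at place $\rho$ is $y_i$. ∎

It remains to round the input. For $\tau\in[0,1)$, put $\bar X=\lfloor QX+\tau\rfloor/Q$ entrywise, so that $\|\bar X-X\|_\infty\le1/Q$. Call a token *good* if each entry of $Qx_i+\tau$ is at distance at least $P^{-2}$ from $\mathbb Z$. Let $\mathcal X_\tau$ be the set of inputs whose tokens are all good. On $\mathcal X_\tau$, Lemma A.3(c) computes the token codes
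$$z_i=\sum_{h=1}^d(Q\bar X_{hi}\bmod Q)\,Q^{h-1}\in[0:E-1].\tag{4}$$
Reduction modulo $Q$ is harmless because coded polynomials are periodic.

**Lemma A.10.** *Suppose that for every $\tau$, a program of order $c$ on $\mathcal X_\tau$ has last register $\Phi_i(\bar X)$, where $\Phi_i$ reads only positions within distance $U$ of $i$. Let $P_X$ be shift-invariant. Then for some $\tau$, the network $\hat F$ of Lemma A.2 satisfies*
$$P_X\big(|\hat F_i(X)-\Phi_i(\bar X)|>1/P\big)\le2dM/P\qquad\text{for all }i.$$

*Proof.* Averaging over $\tau$ gives a value for which $x_0$ fails to be good with probability at most $2dP^{-2}$. By stationarity, all tokens within distance $MU$ of $i$ are good, except with probability $(2MU+1)\,2dP^{-2}\le2dM/P$. When they are good, replace every other token by $x_i$. The new input lies in $\mathcal X_\tau$, and neither $\hat F_i$ nor $\Phi_i$ has changed. ∎

## B. Approximation Ability of Coded Polynomials

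**Lemma B.1.** *Let $P'$ be a law on the cube and $q\in\{2,\infty\}$. Suppose that $|f|\le R$ and $\|\delta_s(f)\|_{q,P'}\le2^{-\gamma(s)}$ for all $s$. For $T\ge1$, there is a coded polynomial $g$ with the following properties.*

1. *It reads $k\lesssim T^{1/\alpha}$ tokens, each of which has a coordinate with $a_{ij}\lesssim T$.*
2. *$\log Q\lesssim T$ and $\log(1+b_{n,e})\lesssim T$.*
3. *$\|g-f\|_{q,P'}\lesssim2^{-T}$, and $|g(x)-g(x')|\le2^{-T}$ whenever $\|x-x'\|_\infty\le1/Q$.*
4. *$\ell(g)\lesssim\ell_T$, where case (i) requires $P'=\lambda$ and $q=2$.*

*Proof.* Number the coordinates by increasing smoothness, and write $a_i$ for $\bar a_i$.

**Mixed smoothness.** Put $a_i'=(a_1+a_i)/2$ and write $s=(s_1,s')$. For real $t$, let $\Lambda_t$ be the set of frequencies in the blocks with $\langle a',s\rangle<t$. Summing a geometric series in $s_1$, and then summing over $s'$, gives
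$$\sum_{\langle a',s\rangle\ge t}2^{-\langle a,s\rangle}\lesssim2^{-t}\prod_{i\ge2}\frac1{1-2^{-(a_i-a_1)/2}}\lesssim2^{-t},\tag{5}$$
$$|\Lambda_t|\lesssim2^{t/a_1}\prod_{i\ge2}\frac1{1-2^{-(a_i-a_1)/(2a_1)}}\lesssim2^{t/a_1}.\tag{6}$$
The products converge because $a_2>a_1$ and $a_i\ge i^\alpha$.

Truncate the Fourier series to $\Lambda_T$, and put $G=|\Lambda_T|$. By (5), the error is $O(2^{-T})$. Only coordinates with $a_i<2T$ occur, and there are $O(T^{1/\alpha})$ of them. List the tokens containing them, and order the rows, so that coordinate $1$ is the lowest digit of the codes $\nu_n$. Pad the list to a power of $3$ by repeated tokens with zero frequencies.

Round the coefficients by (2) with $\Delta=2^{-T}/G$. This costs at most $3\cdot2^{-T}$ uniformly. Since $|\hat f_r|\le R$, both the $b_{n,e}$ and the Lipschitz constant of $g$ are $2^{O(T)}$. So some $Q=2^{O(T)}$ gives properties 2 and 3. The coefficients use $O(TG)$ digits.

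We next count the digits of the differences $\nu_n-\nu_{n-1}$. Fix $a_1<a_*<a_2'$. The number of tails $r'=(r_2,r_3,\dots)$ that occur in $\Lambda_T$ is
$$\sum_{\langle a',(0,s')\rangle<T}2^{|s'|}\le2^{T/a_*}\prod_{i\ge2}\frac1{1-2^{1-a_i'/a_*}}\lesssim2^{T/a_*}.$$
For each tail, the admissible $r_1$ form an interval, which gives at most two runs of consecutive codes. Thus all but $O(2^{T/a_*})$ differences equal $1$, and the others have $\operatorname{poly}(T)$ digits. The differences use $O(2^{T/a_1})$ digits in total. This proves case (ii).

In case (i), put $G_*=2^{T/a_1}$ and use the coarser step $\Delta=2^{-T}G_*^{-1/2}$. By Parseval's identity, rounding costs at most $3\Delta\sqrt G\lesssim2^{-T}$. For an integer $u\ge0$, apply Parseval's identity, (5) and (6) with $t=T-u/2$:
$$\#\{r:|\hat f_r|>2^u\Delta\}\lesssim|\Lambda_t|+\frac{2^{-2t}}{4^u\Delta^2}\lesssim G_*\big(2^{-u/(2a_1)}+2^{-u}\big).$$
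The integer $b_{n,e}$ has at most $1+\#\{u\ge0:|\hat f_{r_n}|>2^u\Delta\}$ digits. Summing over $u$ shows that the coefficients use $O(G_*)$ digits.

**Anisotropic smoothness.** There are $\prod_i\lceil t/a_i\rceil$ blocks with $\gamma(s)<t$. Since $t^{-1}\log\lceil t/a_i\rceil\le1/a_i$ and $\sum_i1/a_i<\infty$, dominated convergence shows that this number is $2^{o(t)}$. Each such block has at most $2^{t/a^\dagger}$ frequencies. Grouping the remaining blocks by $\lfloor\gamma(s)-t\rfloor$ gives $\sum_{\gamma(s)\ge t}2^{-\gamma(s)}\le2^{-t+o(t)}$.

Truncate at $t=(1+\epsilon)T$, where $\epsilon>0$ and $(1+\epsilon)/a^\dagger<1/a_-$. Round as in case (ii). The error is $O(2^{-T})$. Each of the $4G\le2^{t/a^\dagger+o(t)}$ stored integers has $\operatorname{poly}(T)$ digits. Hence $\ell(g)\lesssim2^{T/a_-}$. ∎

## C. Proof of Theorems 4.1 and 4.3

Let $g$ be a coded polynomial in the tokens at offsets $j_0,\dots,j_{k-1}\in[-J:J]$, and assume (3). Compute the codes (4), and apply Lemmas A.9 and A.8 in turn. This is a program on $\mathcal X_\tau$ with last register
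$$\Phi_i(\bar X)=g(\bar x_{i+j_0},\dots,\bar x_{i+j_{k-1}}).$$
Its size is $O(\lceil\ell(g)/w\rceil)$. Its order and the kinds of its steps depend only on $d$.

Apply Lemmas A.2 and A.10, and add a block that clips the output at a level $R'\le P$. For a suitable $C_0$, the resulting network lies in a class of type $(S,w)$ whenever $S\ge C_0\max\{1,\ell(g)/w\}$. This class does not depend on $g$, the offsets or $\tau$. If $|F_i|\le R'$, then
$$\|\hat F_i-F_i\|_{q,P_X}\le\|\Phi_i(\bar X)-F_i\|_{q,P_X}+1/P+2R'(2dM/P)^{1/q}.\tag{7}$$

**Theorem 4.3.** Assumption 4.2 gives $\|\delta_s(F^\circ_0)\|_{2,P_X}\le2^{-\gamma(s)}$. Take $g$ from Lemma B.1. The locality condition gives $\log J\lesssim T$, so (3) holds for $w\ge CT^{1+2/\alpha}$. By stationarity and property 3, $\|\Phi_i(\bar X)-F_i^\circ\|_{2,P_X}\lesssim2^{-T}$ for every $i$. Since $P\ge2^{2w}\ge2^{2T}$, inequality (7) with $F=F^\circ$ and $R'=R$ finishes the proof. ∎

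**Theorem 4.1.** Real trigonometric polynomials in finitely many coordinates of $X/2$ form an algebra that contains the constants and separates the points of the compact cube. By the Stone–Weierstrass theorem, they are dense in $L^q(P_X)$. By (2), there is therefore a coded polynomial $g$ such that
$$F_i(X)=g(x_{i+j_0}/2,\dots,x_{i+j_{k-1}}/2)$$
is within $\varepsilon/3$ of $F_i^\circ$ in $L^q(P_X)$, for all $i$. Choose $Q$ so large that rounding the argument changes $g$ by at most $\varepsilon/3$.

Let the embedding matrix halve the input, and apply the construction to the law of $X/2$, with $R'=\|g\|_\infty$. For all large $w$, condition (3) holds, $w\ge\ell(g)$, and the last two terms of (7) sum to at most $\varepsilon/3$. So $S=C_0$ suffices. ∎

## D. Proof of Theorem 4.5

Regard $f$ as a function of infinitely many tokens that ignores those after the first $2V+1$. Apply Lemma B.1 to $f$ and the law of $\Pi(X)$. The resulting polynomial $g$ reads tokens of ranks $j_0,\dots,j_{k-1}\le J$, where $J\lesssim T^{1/\alpha}$. It does not depend on listed ranks above $2V+1$, because the corresponding coefficients vanish. Put $I=\lceil3J^\beta/c_\mu\rceil$.

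**Assigning bins.** Apply Lemma B.1 to $\mu_0$, with $q=\infty$ and with $T$ replaced by $\log I+O(1)$. The program of Appendix C, followed by clipping, computes a register $\hat\mu_i\in[-1,1]$ such that almost surely $|\hat\mu_i-\mu_i|\le1/I$ for all $i$. We use a common $Q=2^{O(T)}$ for both polynomials. The polynomial for $\mu$ has length $\operatorname{poly}(T)\lesssim\ell_T$, and both satisfy (3).

The register $\hat\mu$ takes at most $K$ values. Since $2KP^{-2}<1$, some $\tau'\in[0,1)$ keeps all the numbers $I(\hat\mu_i+1)+\tau'$ at distance at least $P^{-2}$ from $\mathbb Z$. Hence
$$\operatorname{bin}_i=\lfloor I(\hat\mu_i+1)+\tau'\rfloor\in[0:2I]$$
is computable. If $\mu_i-\mu_j\ge c_\mu J^{-\beta}$, then $\operatorname{bin}_i-\operatorname{bin}_j>Ic_\mu J^{-\beta}-3\ge0$. So almost surely, in every window of radius $V$ and for every $j\le\min\{J,2V+1\}$, the token of rank $j$ is alone in the $j$-th highest occupied bin.

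**Collecting the tokens.** Put $A=(2V+2)E$. The additional condition on $w$ gives $A^{2I+1}<K$, and in particular $V\le U$. One step (R3) computes
$$v_i=\sum_{|j-i|\le V}(1+z_j)A^{\operatorname{bin}_j}.$$
No carries occur. Thus the base-$A$ digit of $v_i$ at place $b$ is the sum of $1+z_j$ over bin $b$. Define the formulas
$$\operatorname{occ}(v,b)=1[b\le2I]\,1[\operatorname{dig}_A(v,b)\ge1],$$
$$\operatorname{tok}(v,j)=\sum_b\operatorname{occ}(v,b)\,1\Big[\sum_{b'}1[b'\ge b]\operatorname{occ}(v,b')=j\Big]\,(\operatorname{dig}_A(v,b)-1)_+ .$$
Almost surely, $\operatorname{tok}(v_i,j)$ is the code of the token of rank $j$ around $i$, for all $j\le\min\{J,2V+1\}$. It is zero for $j>2V+1$.

Store the ranks $j_h$ as the digits of one constant. Compute $y_i=\sum_{h<k}E^h\operatorname{tok}(v_i,j_h)$ by Lemma A.5, and apply Lemma A.8.

This program has bounded order on all of $\mathcal X_\tau$, whether or not the input is well separated. Its size is $O(1+\ell_T/w)$. Its last register at $i$ depends only on the rounded tokens within distance $2K\le U$ of $i$. Almost surely, it equals $g$ at the rounded and sorted tokens around $i$. Lemma A.10 and (7) now give error $O(2^{-T})$, as before. ∎

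## E. Proof of Theorem 4.6 and Corollary 4.7

Put $Z_0=2NL\min\{B,U\log B\}$.

**Lemma E.1.** *For inputs $X^1,\dots,X^G$ and $0<\delta\le1/2$, there is a set $\Sigma\subset\{\pm1\}^G$ with*
$$\log|\Sigma|\lesssim M^2L^2N\log(Z_0G/\delta)$$
*and the following property. For every $F\in\mathcal T$, some $\sigma\in\Sigma$ satisfies $\sigma_u=\operatorname{sign}F_0(X^u)$ whenever $|F_0(X^u)|>\delta$.*

*Proof.* After deleting hidden units with no outgoing weight, we may assume that $W\le N$. If $B\le U\log B$, take the signs of the members of a $\delta$-cover and use (1). Otherwise put $Z=Z_0G/\delta$ and argue as follows.

**A rational substitute for softmax.** Let $e_q(x)=\sum_{j\le q}x^j/j!$. For $x\ge0$,
$$0\le\frac1{e_q(x)}-e^{-x}=\frac{e^x-e_q(x)}{e^xe_q(x)}\le2^{-q}$$
(Cody et al., 1969). Indeed, for $j>q$ the coefficient of $x^j$ is $1/j!$ in the numerator, and it is $\sum_{i\le q}\binom ji/j!\ge2^q/j!$ in the denominator.

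Given scores $s_j$ with maximum $s^*$, replace softmax by the probability vector proportional to $1/e_q(s^*-s_j)$. This changes the attention weights by at most $2(2U+1)2^{-q}$ in $\ell^1$. Call the modified network $\tilde F$.

Let $\Gamma=6HDBW$. Lemmas C.4 and C.5 of TS state that, on inputs bounded by $r\ge1$, each attention layer or FNN has output bounded by $\Gamma^Lr$ and is $\Gamma^{4L}r^2$-Lipschitz. The output bound uses only that the attention weights form a probability vector, so it also applies to $\tilde F$. Thus all hidden states are at most $\Gamma^{O(LM)}$. Replacing the layers one at a time, starting from the first, gives
$$\|F-\tilde F\|_\infty\le\Gamma^{O(LM^2)}U2^{-q}.$$
This is at most $\delta$ for some $q\le Z^{O(1)}$. It remains to count the sign vectors of $(\tilde F_0(X^u))_u$.

**Counting.** Fix the sparsity pattern, for which there are $Z^{O(N)}$ choices. At most $4N$ real parameters remain. Only positions $|i|\le MU$ affect the output.

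Process the attention layers and the affine layers in order. There are at most $2ML$ such stages. We maintain a partition of the parameter space into cells. On each cell, every relevant hidden entry for every $X^u$ is a rational function of the parameters with nonvanishing denominator.

At a new stage, refine each cell by the signs of all score differences or all ReLU inputs. There are $Z^{O(1)}$ of these. Once their signs are fixed, each new entry is an arithmetic expression with $Z^{O(1)}$ leaves, which are earlier entries, parameters or constants. The expression divides only by positive quantities. Degrees of rational functions are subadditive under arithmetic operations, so each stage multiplies the degree by $Z^{O(1)}$. All degrees are therefore at most $Z^{O(ML)}$.

By Warren's theorem (Warren, 1968; Goldberg & Jerrum, 1995), $J$ polynomials of degree at most $\Delta\ge1$ in $n$ variables realize at most $(8eJ\Delta)^n$ sign vectors, zeros included. A quotient has the sign of its numerator times its denominator. Hence each stage, and also the final sign test, multiplies the number of cells by at most $Z^{O(MLN)}$. The total is $Z^{O(M^2L^2N)}$. Replace zero signs by $+1$ to obtain $\Sigma$. ∎

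**Proof of Theorem 4.6.** We use the $k$ least smooth coordinates. Take $k=1$ in the mixed case. In the anisotropic case, fix $k$ with $\sum_{h\le k}1/\bar a_h\ge1/a_+$. For large $T$, put
$$s_h=\lfloor T/\bar a_h\rfloor,\qquad n_h=2^{s_h-2},\qquad G=\prod_{h\le k}n_h,\qquad\varrho=\min\{1,R\}\,2^{-T}.$$
Then $\gamma(s)\le T$ and $G\asymp2^{T\sum_{h\le k}1/\bar a_h}$. Hence $\varrho\gtrsim G^{-a_+}$.

*The hard family.* Consider the modulated Fejér kernel
$$\kappa(x)=\prod_{h\le k}\cos(6\pi n_hx_h)\Big(\frac{\sin\pi n_hx_h}{n_h\sin\pi x_h}\Big)^2 .$$
Its frequencies satisfy $2n_h<|r_h|<4n_h$, so they lie in the single block $s$. Let $u$ range over the $G$ grid points $(u_h/n_h)_h$ with $u_h\in[0:n_h-1]$. The translates of the unmodulated kernel sum to one, so $\sum_u|\kappa(x-u)|\le1$. Therefore, for each $\omega\in\{\pm1\}^G$,
$$f_\omega(x)=\varrho\sum_u\omega_u\kappa(x-u)$$
is bounded by $\varrho$. It is the zeroth output of a target satisfying Assumption 4.2, for every $p$ and $\theta$.

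Let $c=1/(32\pi k)$. By Bernstein's inequality, $\kappa\ge3/4$ on the box $\prod_h[0,c/n_h]$. Hence $\omega_uf_\omega(x+u)\ge\varrho/2$ for $x$ in this box. The $G$ translates of the box are disjoint and have total volume $c^k$.

*Many sign vectors are needed.* Suppose that every $f_\omega$ is within $c^{k/2}\varrho/16$ in $L^2(\lambda)$ of $F_0^\omega$, for some $F^\omega\in\mathcal T$. Draw $x$ uniformly from the box, and draw all other input coordinates uniformly. Let $X^u$ be the input whose chosen coordinates are $x+u$.

Call $(\omega,u)$ *bad* if $|F_0^\omega(X^u)-f_\omega(x+u)|\ge\varrho/4$. By Chebyshev's inequality, the expected fraction of bad pairs is at most $1/16$. Fix a draw for which the fraction is at most $1/16$. Then at least half of the $\omega$ have at most $G/8$ bad indices. At every other index, $\omega_uF^\omega_0(X^u)>\varrho/4$.

Apply Lemma E.1 with $\delta=\varrho/4$. The Hamming balls of radius $G/8$ around $\Sigma$ cover half of $\{\pm1\}^G$. Each has at most $2^{0.55G}$ points. Since $\log(1/\delta)\lesssim\log G$,
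$$0.45\,G-1\le\log|\Sigma|\le CM^2L^2N\log(Z_0G).\tag{8}$$

Let $A=M^2L^2N\log Z_0$, and choose $T$ with $G\asymp C_1A$. As $M\le N$, we have $\log A\lesssim\log Z_0$. So the right side of (8) is $O(A\log C_1)$. This is a contradiction for a large constant $C_1$. Hence $\mathcal E(\mathcal T)\gtrsim\varrho\gtrsim A^{-a_+}$. ∎

**Proof of Corollary 4.7.** Put $u=\min\{U,B\}$. The hypotheses give $N\le u$ and $\min\{B,U\log B\}\le u^2$. So Theorem 4.6 gives the lower bound.

For the upper bound, take $S=\lfloor cN\rfloor$ and $w=\lfloor c\log u\rfloor$, with $c$ so small that a class of type $(S,w)$ meets the three budgets. Define $T$ by equality in the last condition of Theorem 4.3, case (i). Then $T\lesssim\log N+\log w$. The other conditions of that theorem therefore hold when the constant in the corollary is large. The error is $O(2^{-T})=O((N\log u)^{-a^\dagger})$. ∎

## F. Proof of Theorem 5.1

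Theorem 5.2 of TS applies to a class $\mathcal F$ and a target that are bounded by $R$, when $0<\delta<1$ and $\mathcal N(\mathcal F,\delta)\ge3$. It gives, for ERM,
$$R_{l,r}(\hat F,F^\circ)\lesssim\inf_{F\in\mathcal F}\frac1{r-l+1}\sum_{i=l}^r\|F_i-F_i^\circ\|_{2,P_X}^2+\frac{\log\mathcal N(\mathcal F,\delta)}n+\delta .$$

Take $\delta=1/n$. Clipping increases neither the approximation error nor the covering number. By Theorem 4.3 or 4.5, the first term is $O(2^{-2T})=O(\varepsilon_n)$. Since $w\gtrsim T\asymp\log n$ and $\log S\lesssim T$, the bound (1) gives
$$\log\mathcal N\lesssim Sw\lesssim\ell_T+w .$$
In each of the three cases $\ell_T\asymp n\varepsilon_n$. Hence the risk is $O(\varepsilon_n+w/n)$. ∎
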